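\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{Recovering Volatility and Aspiration Levels\\ from the Upper Prediction Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the price $X$ have drift $\mu X$, with $\mu>0$, and a continuous positive local volatility $\sigma(X)$. We consider the problem $\inf_{\tau\le T}\E|X_\tau-\ell|$, where the hidden aspiration level $\ell$ is independent of $X$, integrable, and has a locally bounded density. An upper stopping boundary appears exactly when the discounted price is a strict local martingale, and we study the inverse problem for this boundary. Given $\sigma$, an explicit formula recovers the law of $\ell$ on the range of the boundary. Given a bounded $\ell$, a curve above its support is the upper boundary for some $\sigma$ if and only if it is $C^1$, has non-vanishing derivative and tends to infinity at maturity. Given $\ell$, two volatilities with the same boundary agree on its range unless they cross infinitely often near infinity. This exception does occur: some curves belong to a continuum of volatilities.
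\end{abstract}

\section{Introduction}

This paper concerns the model of resistance and support levels proposed by De Angelis and Peskir \cite{DP}. A representative trader has a hidden target price $\ell$, and one looks for the time at which the price $X$ is closest to it. The optimal stopping boundaries are the predicted levels. So far the theory has run in one direction, from the price dynamics and the law of $\ell$ to the boundaries. To know what the model asserts, one also needs to know which boundaries it can produce and what a boundary reveals about its inputs.

For geometric Brownian motion with positive drift, and an admissible law of $\ell$, there is one boundary, lying below the median of $\ell$ \cite{DP}. Ma \cite{Ma} found that a constant elasticity of variance (CEV) process with positive elasticity has a second boundary $c$, which lies above the median and tends to infinity at maturity. The computations in \cite{Ma} show that $c$ is very sensitive to the way volatility depends on the price. Our aim is to determine the relation between the two.

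We work with the general local volatility model
\begin{equation}\label{sde}
dX_t=\mu X_t\,dt+\sigma(X_t)\,dB_t ,
\end{equation}
where $\mu>0$ and $\sigma$ is continuous and positive. The level $\ell$ is integrable and its distribution function $F$ is locally Lipschitz. No admissibility condition is imposed. We first show that the upper boundary exists if and only if $\int^\infty x\sigma^{-2}(x)\,dx<\infty$, which is the condition for a price bubble. The price can then be started from infinity. With $c$ written as a function of time to maturity, Theorem \ref{direct} characterises it by
\begin{equation}\label{identity}
\P_\infty\big(X_r>c(r)\text{ for }0<r\le t\big)
=\big(2F(c(t))-1\big)\exp\Big(-\int_{c(t)}^\infty\frac{2\mu y}{\sigma^2(y)}\,dy\Big).
\end{equation}
When $\sigma$ is known, this is an explicit formula for the hidden law along the boundary.

Our main result, Theorem \ref{main}, treats $\sigma$ as the unknown. It has three parts.
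\begin{itemize}
\item If $\ell$ is bounded, \emph{every} $C^1$ curve above its support with $c'<0$ and $c(0+)=\infty$ is the upper boundary of a model \eqref{sde}, and no other curve above the support is.
\item Two volatilities with the same boundary coincide on its range, provided that their difference does not change sign near infinity.
\item Any curve from the first part can be altered, in an arbitrarily short period before maturity, so that it becomes the boundary of a continuum of volatilities.
\end{itemize}
Thus the curve that starts at infinity encodes the volatility at every level it passes, and the only ambiguity is an oscillation at infinity.

Identity \eqref{identity} says that $c$ is a reversed barrier in the sense of Rost. The link between such barriers and optimal stopping is due to McConnell \cite{Mc}, Cox and Wang \cite{CW} and De Angelis \cite{DA1}, and our construction of $c$ by step functions follows Anulova \cite{An} and Cox and Peskir \cite{CP}. What is particular here is that the initial mass sits at infinity and is supplied by the bubble. The general study of one-dimensional stopping boundaries in \cite{DA2} assumes natural endpoints and so excludes this case.

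Earlier inverse stopping problems use different data or different unknowns. Kruse and Strack \cite{KS} fix the diffusion and implement a given boundary by adding a function of time to the payoff. Alfonsi and Jourdain \cite{AJ}, Ekstr\"om and Hobson \cite{EH} and Hobson and Klimmek \cite{HK} recover a diffusion from a family of perpetual problems, which reduce to ordinary differential equations. Closest in spirit is the theorem of Ekstr\"om, Hobson, Janson and Tysk \cite{EHJT}, proved by degree theory, that a time-homogeneous generalised martingale diffusion can have any integrable law at time one. We know of no earlier description of the finite-horizon boundaries that arise from a fixed loss function as the time-homogeneous volatility varies.

The main difficulty lies at maturity. We solve \eqref{identity} for a process that waits at infinity for a short exponential time. As the wait is removed, the solutions may lose mass to infinity. We show that a limit without such loss can always be selected. The selection uses connected families of solutions, a maximal inequality and Baire's theorem. The same connected families yield non-uniqueness.

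Section \ref{s2} collects properties of the process started from infinity. Section \ref{s3} formulates the problem and proves \eqref{identity}. Section \ref{s4} contains the main theorem. Examples follow in Section \ref{s5} and comparative statics in Section \ref{s6}.

\section{The local volatility process}\label{s2}

Replacing $t$ by $\mu t$ and $\sigma$ by $\sigma/\sqrt\mu$, we take $\mu=1$ in this section and in all proofs. We use the basic theory of one-dimensional diffusions as in \cite{BS,RY}.

\medskip
1. \emph{Definition and notation}. A \emph{volatility} is a continuous function $\sigma:(0,\infty)\to(0,\infty)$. With absorption at $0$, equation \eqref{sde} has a weak solution, unique in law. It does not explode, because $e^{-t}X_t$ is a non-negative local martingale. We put $\rho=2/\sigma^2$, so that the generator is $L=\rho^{-1}\partial_{xx}+x\partial_x$, and write $H_x$ for the hitting time of $x$.

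\begin{definition}[Bubble volatility]
A volatility is a \emph{bubble volatility} if $\int_1^\infty x\rho(x)\,dx<\infty$.
\end{definition}

This is the known criterion for the discounted price to be a strict local martingale; see \cite{MU}. For the rest of this section $\sigma$ is a bubble volatility. Set
\[
\Pi(x)=\exp\Big(-\int_x^\infty y\rho(y)\,dy\Big).
\]
The scale function $S$ and the speed measure $m$, normalised by $L=\frac d{dm}\frac d{dS}$, are given by
\begin{equation}\label{Sm}
S'=1/\Pi\ge1,\qquad m(dx)=\rho(x)\Pi(x)\,dx=\frac{d\Pi(x)}x .
\end{equation}

\medskip
2. \emph{Starting from infinity}. By \eqref{Sm}, infinity is an entrance boundary. Given $\lambda\in(0,\infty]$, we let $\P$ be the law of the process that stays at $\infty$ for an independent exponential time of rate $\lambda$ and then comes down. For $\lambda=\infty$ there is no delay and $\P=\P_\infty$. The mean $Q(x)=\E H_x$ equals $1/\lambda+\int_x^\infty m(z,\infty)S'(z)\,dz$. Hence
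\begin{equation}\label{Q}
\int_x^\infty\Big(1-\frac xy\Big)d\Pi(y)\le Q(x)-\frac1\lambda\le\frac1{\Pi(x)}\int_x^\infty\Big(1-\frac xy\Big)d\Pi(y).
\end{equation}
The first assertion of the next lemma goes back to Kent \cite{Ke}.

\begin{lemma}\label{hit}
$H_x$ is a sum of independent exponential variables. Its density $h_x$ is unimodal. If $R(x)\ge1/\lambda$ denotes the largest mean in the sum, then for $y>x$ and $t>0$
\begin{equation}\label{R}
h_x\le\frac1{R(x)},\quad \operatorname{Var}H_x\le R(x)Q(x),\quad R(x)\ge(y-x)\,m(y,\infty),\quad \P(H_x\le t)\le\frac t{Q(x)} .
\end{equation}
\end{lemma}

\begin{proof}
By the Ray--Knight theorem, $H_x$ is the delay plus $\frac12\int_x^\infty|Z_{S(y)-S(x)}|^2\,m(dy)$, where $Z$ is a planar Brownian motion. The Karhunen--Lo\`eve expansion writes this integral as a sum of independent exponential variables. Their means are the eigenvalues of the Green kernel $S(y\wedge z)-S(x)$ on $L^2((x,\infty),m)$. Such a sum has a log-concave density, and the first two bounds follow. Testing the kernel on the indicator of $(y,\infty)$ gives the third. The Markov property gives $\P(H_x>nt)\le\P(H_x>t)^n$, and summing over $n\ge0$ gives the fourth.
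\end{proof}

3. \emph{Killing on a curve}. Let $c:(0,T]\to(0,\infty)$ be non-increasing and locally Lipschitz. Put
\[
\zeta=\inf\{t\in(0,T]:X_t\le c(t)\},\qquad A(t)=\P(\zeta\le t),
\]
with $\inf\varnothing=\infty$. Since $c$ is monotone, for $t'<t$ we have
\begin{equation}\label{A}
A(t)-A(t')\le\P(H_{c(t')}\le t),\qquad 1-A(t)\le\P(H_{c(t)}>t)\le Q(c(t))/t .
\end{equation}

In the variable $y=x-c(t)$, the equation $v_t=Lv+\varphi$ becomes $v_t=av_{yy}+bv_y+\varphi$, with $a$ continuous and positive and $b$ locally bounded. We use two standard estimates \cite[Chapters VI and VII]{Li}. Let $D=(t_0,t_2]\times(0,2y_0)$ and $D'=(t_1,t_2]\times(0,y_0)$, where $0<t_0<t_1<t_2$. Let $v$ be a continuous strong solution in $D$ that vanishes on $y=0$.
\begin{itemize}
\item[(E1)] For $3<p<\infty$, $\|v\|_{W^{1,2}_p(D')}+\sup_{D'}|v_y|\le C(\|\varphi\|_{L^p(D)}+\sup_D|v|)$. Here $C$ depends on $p$, the side lengths, bounds for $a$, $1/a$, $|b|$, and the modulus of continuity of $a$.
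\item[(E2)] If $\varphi=0$ and $v\ge0$, a H\"older norm of $v_y$ on $D'$ is at most $C\|v\|_{L^1(D)}$. The exponent and $C$ depend only on the side lengths and on bounds for $a$, $1/a$, $|b|$.
\end{itemize}
The second is the local maximum principle combined with the De Giorgi--Nash estimate. Indeed, after odd reflection, $w=v_y$ solves $w_t=(aw_y+bw)_y$. We also need a form of Hopf's lemma that uses no lower bound for $\rho$.

\begin{lemma}\label{hopf}
Let $0<t_0<t$ and $x^*>c(t_0)$. Suppose that $v\ge0$ is continuous and satisfies $v_r\ge Lv$ in the strong sense on $\{t_0\le r\le t,\ c(r)\le x\le x^*\}$, and that $v(\cdot,x^*)\ge v_0>0$. Then $v(t,x)\ge\delta v_0(x-c(t))$ there. The constant $\delta>0$ depends only on upper bounds for $1/(t-t_0)$, for $x^*$, for $|c'|$ on $[t_0,t]$, and for $\rho$ on $[c(t),x^*]$.
\end{lemma}

\begin{proof}
Put $k(r)=c(r)+(x^*-c(t_0))(t-r)/(t-t_0)$ and take $K\ge\sup\rho\cdot\sup|k'|$. On $k(r)\le x\le x^*$ the function $v_0e^{-Kx^*}(e^{K(x-k(r))}-1)$ is a subsolution. It lies below $v$ on the parabolic boundary, hence everywhere. Finally, $k(t)=c(t)$.
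\end{proof}

\begin{lemma}\label{flux}
On $(0,\infty)$ we have $\P(X_t\in dx,\zeta>t)=u(t,x)\,m(dx)$, where $u$ is continuous on $(0,T]\times(0,\infty)$ and vanishes for $x\le c(t)$. Above the curve $u_t=Lu$, and $u$ is locally in $W^{1,2}_p$ up to the curve for all $p<\infty$. The function $A$ is $C^1$ on $(0,T]$, and
\begin{equation}\label{f}
A'(t)=\Pi(c(t))\,u_x(t,c(t)+)\le h_{c(t)}(t)\le1/R(c(t)).
\end{equation}
If $A(T)<1$, then $u>0$ above the curve and $A'>0$.
\end{lemma}

\begin{proof}
Let $p^c$ be the transition density, with respect to $m$, of the process killed on the curve. For $x<N$ the strong Markov property gives $u(t,x)=\E[p^c(H_N,N;t,x);H_N<\zeta\wedge t]$. Since $X$ is symmetric with respect to $m$, the function $p^c(r,N;\cdot,\cdot)$, extended by zero to times before $r$, solves $v_t=Lv$ in $c(t)<x<N$. It vanishes continuously on the Lipschitz curve. It is dominated by the unkilled density, so it is locally bounded in $x<N$, uniformly in $r$. The regularity of $u$ now follows from (E1), as $N$ is arbitrary.

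Take a smooth $\chi(x)$ that vanishes for large $x$ and equals $1$ up to a level above $c(t)$. By Dynkin's formula, $\E[(1-\chi)(X_t);\zeta>t]$ has derivative $-\int uL\chi\,dm$. Integration by parts shows that $\int\chi u\,dm$ has derivative $\int uL\chi\,dm-\Pi(c(t))u_x(t,c(t)+)$. Adding the two gives the equality in \eqref{f}. The density of the process killed at the constant level $c(t)$ dominates $u(t,\cdot)$, which gives the first inequality. The second is in \eqref{R}.

Suppose $A(T)<1$ and $x>c(t)$. Choose $r<t$ with $c(r)<x$. Paths that survive to time $r$ and then stay above $c(r)$ show that $u(t,x)>0$. Lemma \ref{hopf} then gives $A'>0$.
\end{proof}

4. \emph{Stability}. Crossing probabilities are continuous in the data, provided that no probability accumulates at time zero.

\begin{lemma}\label{stab}
Let $\sigma_n\to\sigma$ locally uniformly, $\Pi_n\to\Pi$ pointwise and $\lambda_n\to\lambda\in(0,\infty]$. Let $c_n$ be non-increasing functions, possibly step functions, converging locally uniformly to $c$. If $\lim_{\delta\downarrow0}\limsup_nA_n(\delta)=0$, then $A_n\to A$ pointwise on $(0,T]$.
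\end{lemma}

\begin{proof}
By \eqref{Q}, the time between the end of the delay and $H_N$ is small in mean, uniformly in $n$, when $N$ is large. The diffusions started from $N$ and stopped at $c(T)/2$ converge weakly. So the stopped processes from infinity converge weakly, as continuous paths in $[0,\infty]$. Almost surely $X_t\ne c(t)$, and $X$ crosses a Lipschitz curve immediately after touching it. Hence $\min_{[\delta,t]}(X-c)$ has no atom at $0$, and the probabilities of staying above the curves on $[\delta,t]$ converge. These differ from $1-A_n(t)$ by at most $A_n(\delta)$. Let $\delta\downarrow0$.
\end{proof}

\section{Formulation of the problem}\label{s3}

From now on $\mu>0$, and $\ell\ge0$ is independent of $X$ with $\E\ell<\infty$. Its distribution function $F$ is locally Lipschitz with $F(0)=0$, and $M>0$ is its highest median. Put $G(x)=\E|x-\ell|$ and $g=G'=2F-1$. Then $G$ is minimal at $M$, and $g>0$ on $(M,\infty)$. With time $t$ remaining, the prediction problem is
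\begin{equation}\label{V}
V(t,x)=\inf_{0\le\tau\le t}\E_x|X_\tau-\ell|=\inf_{0\le\tau\le t}\E_xG(X_\tau).
\end{equation}
Since $t$ is time to maturity, the curve called $c(t)$ in \cite{Ma} is our $c(T-t)$.

\begin{theorem}\label{direct}
If $\sigma$ is not a bubble volatility, then $V(t,x)=G(x)$ for all $t>0$ and $x\ge M$.

If $\sigma$ is a bubble volatility, there is a decreasing, locally bi-Lipschitz bijection $c:(0,\infty)\to(M,\infty)$ such that, for $x\ge M$, we have $V(t,x)<G(x)$ if and only if $x>c(t)$. This \emph{upper boundary} satisfies \eqref{identity}. Conversely, a non-increasing, locally Lipschitz function from $(0,T]$ to $(M,\infty)$ that tends to $\infty$ at $0$ and satisfies \eqref{identity} equals $c$ on $(0,T]$.
\end{theorem}

\begin{proof}
In Steps 1--3, $\sigma$ is a bubble volatility and $\lambda=\infty$. The function $\Phi=g\Pi$ increases from $0$ to $1$ on $[M,\infty)$ and is locally bi-Lipschitz on $(M,\infty)$. Identity \eqref{identity} reads $1-A=\Phi\circ c$.

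1. We construct a solution. Fix $n$, and define $x_i$ by $\Phi(x_i)=1-i/n$ for $1\le i<n$. Hitting times have continuous laws, so we can choose $0=t_0<t_1<\dots<t_{n-1}$ successively with
\[
\P(H_{x_j}>t_j\text{ for all }j\le i)=1-i/n .
\]
Let $c_n=x_i$ on $(t_{i-1},t_i]$, and $c_n=M$ after $t_{n-1}$. Then $|1-A_n-\Phi\circ c_n|\le1/n$.

Markov's inequality gives $t_i\Phi(x_i)\le Q(x_i)$. As $Q(\infty)=0$, the sequence $c_n(t)$ is bounded for each $t>0$. Also $1/n\le\P(t_{i-1}<H_{x_i}\le t_i)$, so $t_i-t_{i-1}\ge R(x_i)/n$, and $R$ is bounded below on each $[M,N]$. Hence a subsequence of $c_n$ converges locally uniformly to some $c$ for which $\Phi\circ c$ is locally Lipschitz. The time $c_n$ takes to descend from $2N$ to $N$ is bounded below for large $n$, so $c(0+)=\infty$.

As long as $c>M$, the curve is locally Lipschitz and Lemma \ref{stab} gives \eqref{identity}. A path that survives to a small time $\delta$ has positive probability of then staying above $c(\delta)$ for any given period. So $\Phi\circ c$ does not reach $0$ in finite time. Finally, $\Phi(c(t))\le\P(H_M>t)\to0$ as $t\to\infty$.

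2. Let $c$ be any solution on $(0,T]$ as in the converse statement. By Lemma \ref{flux}, $A'$ is continuous and positive. So $c$ is locally bi-Lipschitz and strictly decreasing. Define
\[
W(t,x)=G(x)-\int_0^tu(r,x)\,dr .
\]
Then $W\le G$, with strict inequality exactly when $x>c(t)$. By Tanaka's formula, for such $x$,
\[
\int_0^tu(r,x)\,dr=\E\big(S(x)-S(X_{\zeta\wedge t})\big)^+=\int_{c(t)}^x\frac{\P(X_{\zeta\wedge t}\le y)}{\Pi(y)}\,dy .
\]
For $y\ge c(t)$, identity \eqref{identity} gives $\P(X_{\zeta\wedge t}\le y)=\Phi(y)-\P(X_t>y,\zeta>t)$. So above the curve
\begin{equation}\label{W}
W_x=\frac{\P(X_t>x,\zeta>t)}{\Pi(x)},\qquad W_t=LW=-u,\qquad W_{xx}=-\rho\,(u+xW_x)<0 .
\end{equation}
At $x=c(t)$ the first expression equals $g(c(t))$. Thus $W$ is $C^1$ with $W_{xx}$ locally bounded, and It\^o's formula applies to it. For $M<x<c(t)$ we have $LW-W_t=LG\ge0$. Also $W\ge0$, and $W(t,x)=o(x)$ as $x\to\infty$ for each $t>0$.

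3. We show that $W=V$ for $t<T$ and $x\ge M$. The time $\tau_*=\inf\{r\ge0:X_r\le c(t-r)\}$ is less than $t$, because $c(0+)=\infty$. Up to $\tau_*$ the process $W(t-r,X_r)$ is a non-negative local martingale. Hence $W(t,x)\ge\E_xG(X_{\tau_*})\ge V(t,x)$.

Conversely, let $\tau\le t$ and let $\delta>0$ be small. The process $W(t+\delta-r,X_r)$, stopped at $\tau\wedge H_M\wedge H_n$, is a submartingale. Since $G(X_{\tau\wedge H_M})\le G(X_\tau)$,
\begin{equation}\label{ver}
W(t+\delta,x)\le\E_xG(X_\tau)+W(\delta,n)\,\P_x(H_n\le t\wedge H_M).
\end{equation}
The probability is at most $xe^t/n$. Letting $n\to\infty$ and then $\delta\downarrow0$ gives $W\le V$. So $\tau_*$ is optimal and any solution $c$ is the boundary of $\{V<G\}$ above $M$. This proves the second part of the theorem.

4. Now suppose that $J(x)=\int_1^xy\rho(y)\,dy$ tends to infinity. Consider the diffusion with drift $x+\sigma^2(x)/x$ and volatility $\sigma$. The integral in Feller's test for its explosion is
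\[
\int_1^\infty\frac{e^{-J(x)}}{x^2}\int_1^xy\,de^{J(y)}\,dx
\ge\int_4^\infty\frac{1-e^{J(x/4)-J(x)}}{4x}\,dx
\ge\frac{\log2}4\sum_{j\ge1}\big(1-e^{J(2^j)-J(2^{j+1})}\big)=\infty .
\]
So it does not explode, and Girsanov's theorem gives $n\P_x(H_n\le t\wedge H_M)\to0$. As $LG\ge0$ above $M$, inequality \eqref{ver} holds with $G$ in place of $W$. Hence $V=G$ on $[M,\infty)$.
\end{proof}

The inverse problem is to find $\sigma$ from $c$, when $\mu$ and $F$ are given. The unknown enters both sides of \eqref{identity}, and on the left it does so through the whole law of the process. For $t\le T$ the identity involves only the values of $\sigma$ on $[c(T),\infty)$, so no other values can be recovered.

\begin{definition}[Regular curve]
A \emph{regular curve} is a $C^1$ function $c:(0,T]\to(0,\infty)$ with $c'<0$ and $c(0+)=\infty$.
\end{definition}

\section{Solution to the problem}\label{s4}

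\begin{theorem}\label{main}
Fix $T>0$, and let $\mu$ and $\ell$ be as in Section \ref{s3}.
\begin{itemize}
\item[(i)] Suppose that $\ell\le\bar\ell$ for a constant $\bar\ell$. A function $c:(0,T]\to(\bar\ell,\infty)$ is the upper boundary on $(0,T]$ of some bubble volatility if and only if it is a regular curve.
\item[(ii)] Let $\ell$ be bounded or not, and let two bubble volatilities $\sigma_1,\sigma_2$ have the same upper boundary $c$ on $(0,T]$. Then either $\sigma_1=\sigma_2$ on $[c(T),\infty)$, or $\sigma_1-\sigma_2$ takes both signs in every neighbourhood of infinity.
\item[(iii)] Suppose that $\ell\le\bar\ell$. For every regular curve $c_0>\bar\ell$ and every $\delta\in(0,T)$ there is a regular curve $c$, equal to $c_0$ on $[\delta,T]$, which is the upper boundary of a continuum of bubble volatilities that are pairwise different on $[c(T),\infty)$.
\end{itemize}
\end{theorem}

In the proof, a \emph{continuum} means a non-empty compact connected metric space. We use the following facts from \cite{Na}. Nested intersections and Hausdorff limits of continua in a compact metric space are continua, and every sequence of such continua has a convergent subsequence. If a continuous function $\phi$ on a continuum takes the values $a<b$, then some subcontinuum is mapped onto $[a,b]$. If $\phi$ exceeds $b$ somewhere, every component of $\{\phi\le b\}$ meets $\{\phi=b\}$. The last two facts follow from the cut wire and boundary bumping theorems.

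We also use Browder's theorem \cite{Br}, in the form given in \cite[Theorem 2]{SS}. If $K$ is a non-empty compact convex subset of a locally convex space and $\Psi:[\lambda_0,\lambda_1]\times K\to K$ is continuous, then the set $\{(\lambda,f):\Psi(\lambda,f)=f\}$ has a component that projects onto $[\lambda_0,\lambda_1]$.

\begin{proof}
Steps 1--6 prove (i), Steps 7 and 8 prove (ii), and Step 9 proves (iii).

\medskip
1. \emph{Reformulation.} Above $\bar\ell$ we have $g=1$, so \eqref{identity} becomes
\begin{equation}\label{fix}
A(t)=1-\Pi(c(t)),\qquad 0<t\le T .
\end{equation}
Both $A$ and $\Pi$ are $C^1$ with positive derivative. So an upper boundary above $\bar\ell$ is a regular curve.

Now fix a regular curve $c>\bar\ell$. Let $f$ be positive and continuous on $(0,T]$, with $\int_0^Tf<1$. Define a bubble volatility $\sigma_f$ by
\begin{equation}\label{model}
\Pi(c(t))=1-\int_0^tf,\qquad\text{that is,}\qquad\rho(c(t))=\frac{f(t)}{c(t)\,|c'(t)|\,(1-\int_0^tf)},
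\end{equation}
with $\rho$ constant on $(0,c(T)]$. Let $\Psi(\lambda,f)$ be the function $A'$ for this volatility and the delay rate $\lambda$. We call $f$ a \emph{$\lambda$-solution} if \eqref{fix} holds. For $\lambda<\infty$ we have $A(t)\le1-e^{-\lambda t}$, so this is equivalent to $\Psi(\lambda,f)=f$. By Theorem \ref{direct} it suffices to find an $\infty$-solution. We give $C((0,T])$ the topology of locally uniform convergence.

\medskip
2. \emph{For $0<\lambda_0<\lambda_1<\infty$ there is a continuum of pairs $(\lambda,f)$, with $f$ a $\lambda$-solution, that projects onto $[\lambda_0,\lambda_1]$.} Consider $\lambda\in[\lambda_0,\lambda_1]$ and positive continuous $f$ with
\begin{equation}\label{up}
f\le\lambda_1,\qquad\int_0^Tf\le1-e^{-\lambda_1T}.
\end{equation}
By \eqref{f} and $R\ge1/\lambda$, the function $\Psi(\lambda,f)$ again satisfies \eqref{up}. By \eqref{model}, $\rho$ is locally bounded above, uniformly in $f$.

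Fix $t\in(0,T]$. By \eqref{Q} and \eqref{up} we can choose $t_1\le t/4$, independent of $f$, such that $z=c(t_1)$ satisfies $\E_\infty H_z\le t/8$. Put $x^*=z+1$. Let $q(v)$ be the density at $x^*$ and time $v$ of the undelayed process killed at $z$. Its integral over $v>0$ is $d=S(x^*)-S(z)\ge1$. Its integral over $v>t/4$ is at most $d\,\P_\infty(H_z>t/4)\le d/2$. Considering only delays longer than $t_1$, we get
\[
u(r,x^*)\ge\int_{t_1}^r\lambda e^{-\lambda v}q(r-v)\,dv\ge\tfrac12\lambda_0e^{-\lambda_1T},\qquad t/2\le r\le T .
\]
Lemma \ref{hopf} now bounds $\Psi(\lambda,f)$ below on $[t,T]$. So there is a positive non-decreasing function $\underline f$ with $\Psi(\lambda,f)\ge\underline f$ for all these $\lambda$ and $f$.

Let $K_0$ be the closed convex set of continuous $f\ge\underline f$ that satisfy \eqref{up}. It is non-empty and invariant under $\Psi$. On $K_0$, both $\rho$ and $1/\rho$ are locally bounded, uniformly in $f$. Since $\int u\,dm\le1$, estimate (E2) shows that the image of $\Psi$ is relatively compact. If $(\lambda_n,f_n)\to(\lambda,f)$, Lemma \ref{stab} gives convergence of the primitives of $\Psi(\lambda_n,f_n)$. By compactness, $\Psi$ is continuous. Browder's theorem, applied on the closed convex hull of the image, proves the claim. On the resulting continuum $A$ depends continuously on $(\lambda,f)$, by \eqref{up}.

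\medskip
3. \emph{Let $f_n$ be $\lambda_n$-solutions with $\lambda_n\to\infty$ and}
\begin{equation}\label{tight}
\lim_{t\downarrow0}\limsup_{n\to\infty}A_n(t)=0 .
\end{equation}
\emph{Then a subsequence converges to an $\infty$-solution, and $A_n\to A$ along it.} All bounds in this step are uniform for large $n$, and we often omit the index. Note that $\omega(t)=\sup_nA_n(t)$ tends to $0$ as $t\downarrow0$.

If $A(t)\le1/2$, then \eqref{A} and \eqref{Q} give $t/2\le1/\lambda+2A(t)$. So $A(t)$ is bounded away from $0$ for each $t$. Since $m(c(t),\infty)\ge(A(t)-\omega(t'))/c(t')$ for $t'<t$, the mass $m(y,\infty)$ is bounded away from $0$ for each $y$. By \eqref{R} and \eqref{f}, $R$ is locally bounded below and $f_n$ is locally bounded above.

Fix $t\in(0,T]$. Choose $t_1\le t/4$ with $\omega(t_1)\le\min(1/2,t/32)$, and put $z=c(t_1)$. Then $Q(z)\le t/8$ for large $n$. For $z<y\le z+\eps$ we have $\E_yH_z\le2\eps\,m(z,\infty)\le\eps/z$. Therefore
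\[
\P(\zeta>t_1,\ X_{t_1}\le z+\eps)\le2\,\P(t_1<H_z\le t_1+2\eps/z)\le\frac{4\eps}{zR(z)}\le\frac14
\]
for a fixed small $\eps$. Put $x^*=z+\eps$. With probability at least $1/4$ the process is alive and above $x^*$ at time $t_1$. It then reaches $x^*$ within time $t/4$ with probability at least $1/2$. Let $q(v)$ now be the transition density from $x^*$ to $x^*$ of the process killed at $z$. It decreases in $v$, so
\begin{equation}\label{low}
u(r,x^*)\ge q(T)/8\quad(t/2\le r\le T),\qquad 1-A(T)\ge\P_{x^*}(H_z>T)/8 .
\end{equation}

To bound $q$ below, use the eigenfunction expansion $q(v)=\sum w_ie^{-v/k_i}$, where $w_i\ge0$ and $k_i\le Q(z)\le T$. Put $d=S(x^*)-S(z)\in[\eps,2\eps]$ and $m^*=m(x^*,\infty)$. The form of the Green kernel gives $\sum w_ik_i=d$ and $\sum w_ik_i^2\ge d^2m^*$. Terms with $k_i\le dm^*/2$ contribute at most $d^2m^*/2$ to the second sum. Hence
\[
q(v)\ge\frac{d^2m^*}{2T^2}\exp\Big(-\frac{2v}{dm^*}\Big).
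\]
Moreover $\P_{x^*}(H_z>T)\ge d^{-1}\int_T^\infty q$. So both right-hand sides in \eqref{low} are bounded away from $0$.

It follows from \eqref{model} that $\rho_n$ is locally bounded above. Lemma \ref{hopf} and \eqref{low} then bound $f_n$, and hence $\rho_n$, locally from below. By (E2), a subsequence of $f_n$ converges to a positive continuous $f$. By \eqref{tight}, $A_n(t)\to\int_0^tf$, and $\int_0^Tf<1$. Lemma \ref{stab} shows that $f$ is an $\infty$-solution.

It remains to find a sequence satisfying \eqref{tight}. In Steps 4--6 a \emph{solution} means a $\lambda$-solution with $1\le\lambda<\infty$.

\medskip
4. \emph{Let $C_0=\max(26,T)^3$. If $t_*<t$, $c(t_*)\le2c(t)$ and $A(t)\le1/2$, then every solution satisfies}
\begin{equation}\label{apriori}
f(t)\le C_0\,(t-t_*)^{-3}.
\end{equation}
Write $x=c(t)$, $x_*=c(t_*)$ and $R(x)=\eps^3$. By \eqref{f} we may assume that $\eps<1$ and $26\eps\le t-t_*$. We have $Q(x)\le2$. For $y\ge x$ the variables $H_y$ and $H_x-H_y$ are independent, so $\operatorname{Var}H_y\le\operatorname{Var}H_x\le2\eps^3$.

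If $A(t_*)>\eps$, choose $y>x_*$ with $\Pi(y)-\Pi(x_*)=\eps$. Then \eqref{fix} and \eqref{A} give $\P(H_y\le t_*)\ge\eps$, and Chebyshev's inequality gives $Q(y)\le t_*+2\eps$. If $A(t_*)\le\eps$, take $y=\infty$. The same bound holds, as $Q(\infty)=1/\lambda\le\eps^3$. In both cases \eqref{R} gives
\[
\int_{x_*}^ym(z,\infty)\,dz=(y-x_*)\,m(y,\infty)+\int_{x_*}^y(z-x_*)\,m(dz)\le\eps^3+\eps ,
\]
where the first term is absent if $y=\infty$. For $x<z<x_*$, the mass $m(z,\infty)$ is at most $1/x$ and at most $\eps^3/(z-x)$. Taking the geometric mean of these bounds and using $x_*\le2x$, we get $\int_x^{x_*}m(z,\infty)\,dz\le2\eps^{3/2}$. Since $S'\le2$ on $[x,\infty)$, we conclude that $Q(x)\le Q(y)+8\eps\le t_*+10\eps$.

A mode of a unimodal law lies within $\sqrt3$ standard deviations of the mean \cite{JR}. So $h_x$ is non-increasing beyond $t_*+13\eps$. Hence $f(t)\le h_x(t)\le2/(t-t_*)$, which implies \eqref{apriori}.

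\medskip
5. \emph{There are times $s_j\downarrow0$ with the following property. For each $a\in(0,1/8]$ there are $t(a)>0$ and $j(a)$ such that, for every solution and every $j\ge j(a)$,}
\begin{equation}\label{good}
a/2\le A(s_j)\le2a\quad\Longrightarrow\quad A(t(a))\le3a .
\end{equation}
Let $T_0=\min(T,1/16)$, and take $t_*$ so small that $c(t_*)\ge2c(T_0)$. On $[t_*,T_0]$, regard $\sqrt{t-t_*}$ as a monotone function of $\log c(t)$. Its total variation is at most $1/4$. By the Hardy--Littlewood maximal inequality, the points at which some difference quotient exceeds $1$ in modulus form a set of measure at most $1/2$. Since $1/2<\log2$, there is $s>t_*$ with $c(t_*)\le2c(s)$ and
\begin{equation}\label{HL}
|\log c(t)-\log c(s)|\ge\big|\sqrt{t-t_*}-\sqrt{s-t_*}\big|,\qquad t_*\le t\le T_0 .
\end{equation}
We have $s\to0$ as $t_*\to0$. The $s_j$ are a decreasing sequence of such points. They depend only on the curve.

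Suppose that $a/2\le A(s)\le2a$ and $s\le a^2/288$. Put $\Delta=s-t_*$ and $\eps=a\Delta^3/(32C_0)$. By \eqref{apriori}, $f\le8C_0\Delta^{-3}$ on $[s-\Delta/2,s]$. Hence $A(s-\eps)\ge a/4$. Let $y_1>y_2>c(s-\eps)$ be the levels at which $1-\Pi$ equals $a/12$ and $a/6$. By \eqref{A}, \eqref{R} and \eqref{Q},
\[
\frac a{12}\le\P(H_{y_2}\le s)\le\frac s{Q(y_2)},\qquad Q(y_2)\ge\Big(1-\frac{y_2}{y_1}\Big)\frac a{12}.
\]
So $y_1\le2y_2$, and $m(y_2,\infty)\ge a/(24y_2)$.

For $s\le r\le T_0$, inequality \eqref{HL} at the times $s-\eps$ and $r$ gives
\[
\log\frac{y_2}{c(r)}\ge v(r):=\eps+\sqrt{r-t_*}-\sqrt\Delta\in(0,1].
\]
By \eqref{R}, $R(c(r))\ge\frac a{24}(1-c(r)/y_2)\ge av(r)/48$. Therefore \eqref{f} yields, for $s\le t\le T_0$,
\[
A(t)\le2a+\frac{48}a\int_s^t\frac{dr}{v(r)}\le2a+\frac{96}a\Big(\sqrt t+\sqrt\Delta\,\log\big(1+\tfrac{32C_0}{a\Delta^3}\big)\Big).
\]
The term containing $\Delta$ tends to $0$ as $s\to0$. This proves \eqref{good} with $t(a)=\min(T_0,(a^2/192)^2)$.

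\medskip
6. \emph{There is a sequence as in Step 3.} Let $\mathcal X$ be the closure in $C((0,T])$ of the functions $A\wedge\frac12$ that come from solutions. By \eqref{apriori}, $\mathcal X$ is a compact metrisable space. Its elements are non-decreasing. The functions $\phi_j(A)=A(s_j)$ are continuous on $\mathcal X$. They decrease to $\kappa(A)=A(0+)$, which is therefore upper semicontinuous. The set $Z_a=\{A\in\mathcal X:A(t(a))\le3a\}$ is closed, and by \eqref{good}
\begin{equation}\label{Z}
\{\phi_j=a\}\subset Z_a\subset\{\kappa\le3a\}\qquad(0<a\le1/8,\ j\ge j(a)).
\end{equation}
Call a continuum in $\mathcal X$ \emph{low} if the infimum of $\kappa$ over it is $0$.

For each integer $N\ge3$ take a continuum from Step 2 for the interval $[1,N]$, and a point of it with $\lambda=N$. For $2\le n<N$, the component of this point in $\{\lambda\ge n\}$ contains a point with $\lambda=n$. Let $Y_{n,N}$ be the image of this component in $\mathcal X$. Along a diagonal subsequence $N\to\infty$, these sets converge to continua $Y_2\supset Y_3\supset\cdots$. Each $Y_n$ contains a function with $A(t)\le nt$, so it is low. Every point of $Y_\infty=\bigcap Y_n$ is a limit of functions $A_n\wedge\frac12$ with $\lambda_n\to\infty$. It thus suffices to show that $\kappa$ vanishes somewhere on $Y_\infty$. Suppose instead that $\kappa>0$ on $Y_\infty$.

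Consider a chain of low continua whose intersection $Y$ lies in $Y_\infty$. We claim that $Y$ is low. Take $p\in Y$ and $0<a<\min(\kappa(p),1/8)$. Each member of the chain contains a point at which $\phi_j<a$ for all large $j$. It also contains $p$, at which $\phi_j>a$. By connectedness and \eqref{Z}, it meets $Z_a$. By compactness $Y$ meets $Z_a$, and the claim follows. In particular $Y_\infty$ is low, and by Zorn's lemma it contains a minimal low continuum $Y$.

Fix $p\in Y$ and $0<b<\min(\kappa(p),1/8)$. Let $p_j$ minimise $\phi_j$ on $Y$. Then $\phi_j(p_j)\to0$, because $Y$ is low. For large $j$ let $C_j$ be the component of $p_j$ in $Y\cap\{\phi_j\le b\}$. It meets $\{\phi_j=b\}$. So for each $a\in(0,b)$ it meets $Z_a$ once $j$ is large. Any subsequential Hausdorff limit of the $C_j$ therefore meets all these $Z_a$. It is a low subcontinuum of $Y$, and by minimality it equals $Y$.

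Since $\kappa\le b$ on $C_j$, the set $\{\kappa\le b\}$ is dense in $Y$, for every small $b$. So the open sets $\{\kappa<1/n\}$ are dense in $Y$. By Baire's theorem $\kappa$ vanishes somewhere on $Y$, a contradiction. This completes the proof of (i).

\medskip
7. \emph{Let $\sigma_1,\sigma_2$ be as in (ii), with $\sigma_1\ge\sigma_2$ on $[c(t_0),\infty)$ for some $t_0\le T$. Then they agree there.} Let $t\le t_0$ and $x>c(t)$, and let $X^1$ be the price with volatility $\sigma_1$. Apply It\^o's formula to $V_2(t-r,X^1_r)$ up to $\tau_*=\inf\{r:X^1_r\le c(t-r)\}$. By \eqref{W} and Fatou's lemma,
\begin{equation}\label{comp}
V_2(t,x)\ge\E_xG(X^1_{\tau_*})+\E_x\int_0^{\tau_*}\tfrac12(\sigma_1^2-\sigma_2^2)(X^1_r)\,\big|\partial_{xx}V_2(t-r,X^1_r)\big|\,dr .
\end{equation}
So $v=V_2-V_1\ge0$. By \eqref{W} we also have $v_t\ge L_1v$ above the curve.

Suppose that $\sigma_1(x^*)>\sigma_2(x^*)$ for some $x^*>c(t_0)$. As $\partial_{xx}V_2<0$, inequality \eqref{comp} gives $v(t,x^*)>0$ for $t\le t_0$ close to $t_0$. Lemma \ref{hopf} then gives $v_x(t_0,c(t_0))>0$. This is impossible, since both value functions have derivative $g(c(t_0))$ there.

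\medskip
8. \emph{If $\sigma_1,\sigma_2$ are as in (ii) and agree near infinity, they agree on $[c(T),\infty)$.} Otherwise there is a largest $t_0<T$ such that they agree on $[N,\infty)$, where $N=c(t_0)$. Put $w=u_1-u_2$. Then $w=0$ for $t\le t_0$, $w$ vanishes on the curve, and above the curve
\[
w_t-L_1w=(\rho_1^{-1}-\rho_2^{-1})\,\partial_{xx}u_2 .
\]
Up to time $t_0+\eps$, the right-hand side is supported in $D_\eps=\{t_0\le t\le t_0+\eps,\ c(t)\le x\le N\}$. Let $\eta_\eps$ and $\xi_\eps$ be the suprema over $D_\eps$ of $|\rho_1-\rho_2|$ and $|w_x|$, respectively. Constants $C$ below do not depend on the small number $\eps$.

Differentiating \eqref{identity} and using \eqref{f}, we find for almost every $t$ that
\[
\partial_xu_i(t,c(t)+)=|c'(t)|\,\big(g'+xg\rho_i\big)\big|_{x=c(t)} .
\]
Near $t_0$, both $|c'|$ and $g\circ c$ are bounded away from $0$. Subtracting the two identities gives $\eta_\eps\le C\xi_\eps$.

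On $D_\eps$ we have $|w|\le C\eps\xi_\eps$. This bound extends to $x>N$. Indeed, time reversal with respect to $m$ gives
\[
u_i(t,x)=\E_x[u_i(t-H_N,N);H_N<t-t_0]+\E_x[u_i(t_0,X_{t-t_0});H_N\ge t-t_0].
\]
The two models agree above $N$, so the law of $H_N$ and the second term do not depend on $i$. Now (E1), on rectangles of fixed size ending at time $t_0+\eps$, gives
\[
\xi_\eps\le C\eta_\eps\|\partial_{xx}u_2\|_{L^4(D_\eps)}+C\eps\xi_\eps\le C\big(\|\partial_{xx}u_2\|_{L^4(D_\eps)}+\eps\big)\xi_\eps .
\]
The bracket tends to $0$ with $\eps$. So $\xi_\eps=\eta_\eps=0$ for small $\eps$, contrary to the choice of $t_0$. Steps 7 and 8 prove (ii).

\medskip
9. \emph{Non-uniqueness.} We use a curve close to a staircase. The mechanism is that less mass on one stair lets the process arrive sooner at the next, which by \eqref{fix} forces more mass there.

Choose $a_0\in(0,1/4]$ with $(a_0/8)^2<\delta$, put $b_0=1/2$, and take $x_0>c_0(\delta)$. For $j\ge0$ define
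\begin{gather*}
b_{j+1}=a_j/8,\qquad t_j=b_{j+1}^2,\qquad a_{j+1}=t_j/16,\qquad x_j=2^jx_0,\\
t_j'=t_{j+1}+a_{j+1}a_{j+2}/8,\qquad x_j'=(1+a_{j+1})x_j .
\end{gather*}
Then $t_{j+1}<t_j'\le a_{j+1}^2<t_j$ and $x_j<x_j'<\frac32x_j$. So there is a regular curve $c$, equal to $c_0$ on $[\delta,T]$, with $c(t_j)=x_j$ and $c(t_j')=x_j'$ for all $j$.

Fix $n$. Step 2 gives a continuum of $\lambda$-solutions on which $1/\lambda$ ranges over $[a_{n+1},b_{n+1}]$. On it define $\alpha_{n+1}=1/\lambda$ and $\alpha_j=A(t_j)$ for $j\le n$. Let $j\le n$, and suppose that $\alpha_i\in[a_i,b_i]$ for $j<i\le n+1$. We claim that
\begin{equation}\label{claim}
1/\lambda\le\alpha_{j+1},\qquad Q(x_j')\ge\alpha_{j+1}/4,\qquad A(t_j')\le2\alpha_{j+1}.
\end{equation}
For $j=n$ this follows from $Q\ge1/\lambda$ and $A(t_n')\le\lambda t_n'\le a_{n+1}$. For $j<n$, the first bound holds because $b_{n+1}\le a_{j+1}$, and the second follows from \eqref{Q}. For the third, by \eqref{f} it suffices to show that $R\ge a_{j+2}/8$ on $[x_j',x_{j+1}]$. If $j=n-1$, use $R\ge1/\lambda$. If $j\le n-2$, then
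\[
\Pi(x_{j+3})-\Pi(x_{j+2})=A(t_{j+2})-A(t_{j+3})\ge a_{j+2}-b_{j+3}\ge a_{j+2}/2 .
\]
So $m(x_{j+2},\infty)\ge a_{j+2}/(8x_{j+1})$, and \eqref{R} gives the required bound. This proves \eqref{claim}.

If $\alpha_{j+1}=b_{j+1}$, then \eqref{A}, \eqref{R} and \eqref{claim} give
\[
\alpha_j\le A(t_j')+t_j/Q(x_j')\le6b_{j+1}<a_j .
\]
If $\alpha_{j+1}=a_{j+1}$, then $\alpha_j>1/2\ge b_j$. Otherwise \eqref{Q} and \eqref{claim} would give
\[
Q(x_j)\le1/\lambda+2\big(a_{j+1}\alpha_j+A(t_j')\big)\le6a_{j+1},
\]
and \eqref{A} would give $1/2\le Q(x_j)/t_j\le3/8$.

Thus a continuum of such solutions on which $\alpha_{j+1}$ ranges over $[a_{j+1},b_{j+1}]$ contains a subcontinuum on which $\alpha_j$ ranges over $[a_j,b_j]$. Apply this for $j=n,n-1,\dots,0$. For each $\alpha\in[a_0,1/2]$ we obtain a $\lambda_n$-solution with
\[
\lambda_n\ge1/b_{n+1},\qquad A_n(t_0)=\alpha,\qquad A_n(t_j)\le b_j\quad(j\le n).
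\]
This sequence satisfies \eqref{tight}. Step 3 and Theorem \ref{direct} give a bubble volatility with upper boundary $c$ and $\Pi(x_0)=1-\alpha$. Different values of $\alpha$ give volatilities that differ on $[x_0,\infty)$. This proves (iii).
\end{proof}

\section{Examples}\label{s5}

\begin{example}[The CEV process]
Let $\sigma(x)=\sigma_0x^{\beta+1}$ with $\beta\in\mathbb R$. By Theorem \ref{direct}, there is an upper boundary if and only if $\beta>0$. In particular there is none for the negative elasticities left open in \cite{Ma}. For $\beta>0$, identity \eqref{identity} gives
\[
F(c(t))=\frac12+\frac12\exp\Big(\frac{\mu\,c(t)^{-2\beta}}{\sigma_0^2\beta}\Big)\,\P_\infty\big(X_r>c(r)\text{ for }0<r\le t\big).
\]
The right-hand side involves only the price model and the curve. Since $c$ maps onto $(M,\infty)$, the boundary over all horizons determines the whole upper half of the law of $\ell$.

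Now fix $F$ and $T$, and let $\tilde\sigma$ have the same upper boundary as this CEV model on $(0,T]$. Suppose that, for large $x$, $\tilde\sigma$ is given by a finite expression in real algebraic operations, exponentials and logarithms. Then $\tilde\sigma-\sigma$ eventually has constant sign \cite{Ha}. By Theorem \ref{main}(ii), $\tilde\sigma(x)=\sigma_0x^{\beta+1}$ for all $x\ge c(T)$.
\end{example}

\begin{example}[Arbitrary growth at maturity]
Let $\ell\le\bar\ell$. By Theorem \ref{main}(i), both
\[
c(t)=\bar\ell+1+\log\big(1+\log(T/t)\big)\qquad\text{and}\qquad c(t)=\bar\ell+\exp(\exp(1/t))
\]
are upper boundaries. So is any regular curve above $\bar\ell$ that alternates infinitely often between convex and concave. A statement about the growth or convexity of the upper boundary therefore requires assumptions on $\sigma$.
\end{example}

\section{Comparative statics}\label{s6}

By \eqref{W}, the value function is strictly concave above the upper boundary, although the loss function is convex. That bubbles can destroy convexity and reverse the usual effect of volatility was observed for option prices by Ekstr\"om and Tysk \cite{ET}. Here the concavity orders the boundaries.

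\begin{proposition}
Let $\sigma_1,\sigma_2$ be bubble volatilities with upper boundaries $c_1,c_2$, for the same $\mu$ and $\ell$. If $\sigma_1\ge\sigma_2$ on $[c_2(t),\infty)$, then $c_1(t)\le c_2(t)$.
\end{proposition}

\begin{proof}
The proof of \eqref{comp} applies with $c=c_2$. It gives $V_1(t,x)\le V_2(t,x)<G(x)$ for every $x>c_2(t)$.
\end{proof}

Consider two CEV models with the same $\sigma_0$ and $\beta_1>\beta_2>0$. The proposition gives $c_1(t)\le c_2(t)$ whenever $c_2(t)\ge1$. In that price range it proves the monotonicity in $\beta$ found numerically in \cite{Ma}.

\section{Conclusion}

Under positive drift, the upper boundary of the prediction problem is present exactly when the price has a bubble. With the volatility known, it gives the law of the hidden aspiration level above the median. With a bounded aspiration level fixed, every regular curve above its support can occur. The curve determines the volatility on its range within any class of models that do not cross infinitely often near infinity, and without some restriction uniqueness fails.

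We have not treated the inverse problem for the lower boundary or for negative drift. We also do not know which regular curves belong to just one volatility among all continuous ones. In particular, it remains open whether an oscillating volatility can have the same boundary as a CEV model.

\end{document}
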